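# Exact Nonlinear Stability Criteria and Globally Convergent Control for Constant Quaternion Difference Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen-time eigenvalues are a common first test of an attitude controller, but along a moving trajectory they need not decide stability. For motions in which the body and reference quaternions differ by a constant, Mitikiri used this test to obtain a critical error angle of 180°, with neutral stability below it and instability above it. This paper replaces that threshold by exact nonlinear results, for a fully actuated, undisturbed body and references with bounded rate and acceleration. For isotropic velocity laws that are linear in the reference rate and preserve constant differences, we construct a first integral. It yields a necessary and sufficient condition for a nonzero constant difference to be stable along every reference that admits it. Mitikiri's controller with weight $u$ meets the condition at all error angles exactly when $0\le u<((1+\sqrt5)/2)^{5/2}$, and the stability is then only neutral. For $u=0$, we extend stability to arbitrary references, with the zero-error motion excepted. We then add a polynomial damping term. Along any reference that admits a nonzero constant difference, it drives the rate of the difference to zero from every initial state. If the reference is also periodic or persistently exciting, the difference itself converges exponentially.

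## I. Introduction

Continuous feedback can track an attitude trajectory from almost every initial state, using either a quaternion error [2] or a rotation matrix error [3]. The exceptional states are forced by topology [4], and hybrid controllers remove them by switching [5], [6]. A controller with linear error dynamics is given in [7]. Tracking designs also need a rule for carrying the reference velocity over to the actual attitude, and [8] formalizes this rule as a transport map.

Mitikiri [1] studies the rule that keeps the *difference* of the two quaternions constant, and his paper is the only stability analysis of this problem known to us. Its main result concerns a sixth order linearization. The frozen-time eigenvalues are imaginary when the scalar part $e_0$ of the error quaternion is positive, and include an unstable one when it is negative. The paper also proposes a controller with a weight $u$, proves that the angular velocity converges to a target value, and asks for the best $u$. It does not prove stability or convergence of the attitude under that controller.

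In this paper we determine the nonlinear behavior, under the standing assumptions of Section II.

1. We show that $e_0=0$ is not a stability boundary, either for the autonomous model of [1] (Proposition 1) or for its controller. Theorem 1 gives the exact criterion for a class of isotropic laws, and Corollary 1 specializes it to every real $u$.
2. For $u=0$ and any reference, every motion that follows the target velocity and has nonzero error is Lyapunov stable (Theorem 2).
3. For references that admit a nonzero constant difference, a smooth memoryless controller brings the rate of the difference to zero from every initial state. We also determine exactly when it is locally uniformly exponentially stabilizing (Theorem 3).

Several of our tools are borrowed. The failure of frozen-time eigenvalues goes back at least to [9]. The $u=0$ kinematics turn out to be an instance of the bicycle equation [10], [11] and of the Kuramoto equation on a sphere [12], [13]. These flows are known to be Möbius transformations, and Theorem 2(i) is a short consequence of that structure. The coordinates in Section IV are a form of the shadow modified Rodrigues parameters [14], and the excitation estimate in the appendix follows adaptive identification theory [15], [16].

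## II. Notation and Terminology

A quaternion $q=(q_0,q_{\rm v})$ is regarded as a vector in $\mathbb R^4$ with inner product $\langle\cdot,\cdot\rangle$. The quaternion product is written $\otimes$, and 3-vectors are quaternions with zero scalar part. The reference attitude $p$ and the body attitude $q$ are unit quaternions with half angular velocities $v$ and $w$:

$$\dot p=p\otimes v,\qquad \dot q=q\otimes w. \tag{1}$$

Throughout, $p$ is $C^2$ on $[0,\infty)$, the signals $v$ and $\dot v$ are bounded, and $\bar v=\sup|v|$. The body is fully actuated and undisturbed, and its inertia is known, so $\dot w$ serves as the input. As in [1], the problem is posed on the sphere $S^3$, where $q$ and $-q$ are distinct points.

The difference and the error are

$$r=q-p,\qquad e=p^{-1}\otimes q=(\cos\theta,\ \sin\theta\,n), \tag{2}$$

with $|n|=1$ and $0\le\theta\le\pi$. The error angle is $2\theta$, and we call $\theta$ the half angle. We put $\kappa=\tan(\theta/2)$ and $\sigma=e_{\rm v}^{\rm T}v$. Multiplication by a unit quaternion is an isometry, so

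$$\tfrac12|r|^2=1-e_0=\langle r,q\rangle=-\langle r,p\rangle,\qquad \sigma=\langle q,\dot p\rangle=\langle r,\dot p\rangle. \tag{3}$$

The error obeys $\dot e=e\otimes w-v\otimes e$, that is,

$$\dot e_0=e_{\rm v}^{\rm T}(v-w),\qquad \dot e_{\rm v}=e_0(w-v)+e_{\rm v}\times(v+w). \tag{4}$$

Following [1], a target velocity $f(e,v)$ is implemented by the controller

$$\dot w=\dot f-L(w-f), \tag{5}$$

where the constant matrix $L$ satisfies $\xi^{\rm T}L\xi\ge\ell|\xi|^2$ for some $\ell>0$. With $\delta=w-f$, the closed loop is

$$\dot q=q\otimes(f+\delta),\qquad \dot\delta=-L\delta. \tag{6}$$

When $f$ is only Lipschitz in $e$, we take (6) as the definition of the closed loop. Its solutions are unique and exist for all $t\ge0$. They satisfy $|\delta(t)|\le|\delta(s)|\exp(-\ell(t-s))$ for $t\ge s$.

Stability refers to the state $(q,\delta)$. Since $v$ is bounded, this is equivalent to stability in $(q,w)$. A motion is *neutrally stable* if it is uniformly Lyapunov stable but not attractive.

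## III. Nonlinear Constant Difference Attitude Dynamics

### A. Nominal Dynamics

Let $r^*$ be a constant with $0<|r^*|<2$. We say that the reference *admits* $r^*$ if $q^*=p+r^*$ has unit norm at all times, or equivalently

$$\langle p(t),r^*\rangle=-\tfrac12|r^*|^2. \tag{7}$$

The omitted case $|r^*|=2$ forces $p$ to be constant. We call $q^*$ the nominal motion and mark its variables with a star. By (3), its half angle $\theta^*\in(0,\pi)$ is constant and $v^{\rm T}n^*=0$.

For any attitude $q$ we have

$$q^{-1}\otimes\dot p=e^{-1}\otimes v=(\sigma,f_{\rm P}),\qquad f_{\rm P}=e_0v-e_{\rm v}\times v. \tag{8}$$

Hence $w=f_{\rm P}$ on every nominal motion. In general $w=f_{\rm P}$ gives $\dot q=\dot p-\sigma q$, the projection of $\dot p$ onto the tangent space at $q$. We call it the projection law. It is equation (16) of [1].

Condition (7) confines $p$ to a 2-sphere with center $-r^*/2$ and radius $\cos(\theta^*/2)$. A *circular reference* runs along a great circle of this 2-sphere at a constant speed $\nu>0$. It satisfies $\ddot p=-\nu^2(p+r^*/2)/\cos^2(\theta^*/2)$. Now $\dot v$ is the vector part of $p^{-1}\otimes\ddot p$, and $p^{-1}\otimes r^*=e^*-1$. A circular reference therefore has

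$$\dot v=-\kappa^*\nu^2n^*. \tag{9}$$

### B. Linearized Dynamics in the Rotating Frame

The threshold in [1] comes from the autonomous model

$$\dot e_0=(e_0-1)\chi,\qquad \dot e_{\rm v}=(e_0-1)w+\chi e_{\rm v}+e_{\rm v}\times w,\qquad \dot w=\frac{\rho\,e_{\rm v}}{1+e_0}, \tag{10}$$

where $\chi=e_{\rm v}^{\rm T}w$ and $\rho=|w|^2$. Its nominal motions are those with $\chi=0$. Along them $e_{\rm v}$ and $w$ rotate, so the Jacobian depends on time. Using $|e_{\rm v}|^2=1-e_0^2$, we obtain from (10) the closed system

$$\dot e_0=-(1-e_0)\chi,\qquad \dot\chi=\chi^2,\qquad \dot\rho=\frac{2\rho\chi}{1+e_0}. \tag{11}$$

**Proposition 1.** *Consider a nominal motion of (10) with $|e_0|<1$ and $w\ne0$. In the frame that rotates with it, the linearization is time invariant and has characteristic polynomial*
$$\lambda^4\left(\lambda^2+\frac{2|w|^2}{1+e_0}\right).$$
*The motion is nevertheless unstable at every such angle: each solution with $\chi(0)>0$ blows up at the time $(1+e_0(0))/(2\chi(0))$.*

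*Proof.* When $\chi=0$, the model reads $\dot e_{\rm v}=\Omega\times e_{\rm v}$ and $\dot w=\Omega\times w$, where
$$\Omega=-w-\frac{e_{\rm v}\times w}{1+e_0},\qquad |\Omega|^2=\frac{2\rho}{1+e_0}.$$
Near the motion, use as coordinates $(e_0,\chi,\rho)$ and the Gram–Schmidt frame $Q\in SO(3)$ of the pair $(e_{\rm v},w)$. By rotational invariance, $Q^{\rm T}\dot Q$ depends only on $(e_0,\chi,\rho)$.

The linearization in the rotating frame is therefore constant and block triangular. One diagonal block is the Jacobian of (11) at $\chi=0$, which is nilpotent. The other is $\xi\mapsto-(Q^{\rm T}\Omega)\times\xi$, with eigenvalues $0$ and $\pm i|\Omega|$. This gives the polynomial.

The solution of (11) is
$$\chi=\frac{\chi(0)}{1-\chi(0)t},\qquad 1-e_0=\frac{1-e_0(0)}{1-\chi(0)t},\qquad \rho\,\frac{1+e_0}{1-e_0}=\text{constant}.$$
If $\chi(0)>0$, then $e_0\to-1$ and $\rho\to\infty$ at the stated time. ∎

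Thus the frozen-time eigenvalues in [1] do not describe the stability of (10). Nor is (10) the closed loop of a tracking problem. It is derived by substituting $v=e_0w+e_{\rm v}\times w$, so a perturbation of the body changes the reference too. From here on the reference is prescribed, and we study (6).

### C. Nonlinear Perturbation Dynamics

Consider a target velocity that is linear in $v$ and reproduces every nominal motion. Suppose also that it is isotropic, meaning that a common rotation of $e_{\rm v}$ and $v$ rotates $f$ in the same way.

Every pair $(e,v)$ with $0<\theta<\pi$ and $0\ne v\perp n$ occurs along a circular reference, so $f=f_{\rm P}$ when $v\perp n$. Symmetry about $n$ makes $f(e,n)$ a multiple of $n$. Therefore $f$ has the form

$$f_a=f_{\rm P}+(a(\theta)-\cos\theta)\,nn^{\rm T}v. \tag{12}$$

We assume $a\in C^1[0,\pi]$ with $a(0)=1$ and $a(\pi)=-1$. These end values are required for continuity at $e=\pm1$, and they make $f_a$ Lipschitz in $e$. The target velocity proposed in equation (48) of [1] belongs to this class:

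$$f=f_{\rm P}-u\,\frac{e_0\,e_{\rm v}e_{\rm v}^{\rm T}v}{|e_{\rm v}|},\qquad a(\theta)=\cos\theta\,(1-u\sin\theta). \tag{13}$$

First let $\delta=0$ and $0<\theta<\pi$. Put $\mu=n^{\rm T}v$ and $v_\perp=v-\mu n$. Then
$$w=a\mu n+\cos\theta\,v_\perp-\sin\theta\,n\times v,\qquad n\times w=\cos\theta\,n\times v+\sin\theta\,v_\perp.$$
The scalar part of (4) gives $\dot\theta=-(1-a)\mu$. The component of its vector part normal to $n$ gives $\sin\theta\,\dot n=(1-\cos\theta)v_\perp+\sin\theta\,n\times v$. In terms of $\kappa$, these are

$$\dot\kappa=-H(\kappa)\mu,\qquad \dot n=\kappa v_\perp+n\times v,\qquad H(\kappa)=\tfrac12(1+\kappa^2)(1-a(\theta)). \tag{14}$$

In particular, $\dot n^*=\kappa^*v+n^*\times v$.

Now let $m=n^{\rm T}n^*$. The cross product terms cancel in $\dot m$, and $v^{\rm T}n^*=0$, which leaves

$$\dot\kappa=-H(\kappa)\,\mu,\qquad \dot m=(\kappa^*-\kappa m)\,\mu. \tag{15}$$

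The reference enters both equations only through the common factor $\mu$. A single first integral therefore serves for all references. On an interval around $\kappa^*$ where $H>0$, define

$$
\begin{gathered}
V=E(\kappa)(1-m)+F(\kappa),\\
E(\kappa)=\exp\left(-\int_{\kappa^*}^{\kappa}\frac{s\,ds}{H(s)}\right),\qquad
F(\kappa)=\int_{\kappa^*}^{\kappa}\frac{E(s)(s-\kappa^*)}{H(s)}\,ds.
\end{gathered}\tag{16}
$$

Both terms of $V$ are nonnegative, and $V=0$ only when $e=e^*$. Along (15),
$$\dot V=\mu E\,\big[\kappa(1-m)-(\kappa^*-\kappa m)-(\kappa-\kappa^*)\big]=0.$$

**Theorem 1.** *Use the target velocity (12) in the closed loop (6), and fix $\theta^*\in(0,\pi)$.*

*(i) If $a(\theta^*)<1$, the nominal motion is neutrally stable along every reference that admits a difference of half angle $\theta^*$. The stability bounds in $(q,\delta)$ do not depend on the reference.*

*(ii) If $a(\theta^*)\ge1$, the nominal motion is unstable along every circular reference with that half angle.*

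*(iii) If $a<1$ on all of $(0,\pi]$, the first integral is global. The function $V$ extends continuously to all $e\neq1$, vanishes only at $e^*$, and tends to infinity as $e\to1$. It is constant along every solution with $\delta=0$ and $e(0)\ne1$.*

*Proof.* (i) Choose $\epsilon_0$ so that $0<\theta<\pi$ and $H>0$ whenever $|e-e^*|\le\epsilon_0$. Both $V$ and $|q-q^*|=|e-e^*|$ are functions of $(\theta,m)$ alone. For $0<\epsilon\le\epsilon_0$, the minimum of $V$ on $|e-e^*|=\epsilon$ is thus positive and independent of the time and the reference.

A nonzero $\delta$ adds $e\otimes\delta$ to $\dot e$. Hence $|\dot V|\le C|\delta|$ in this neighborhood, with $C$ depending only on $a$ and $\theta^*$. As long as the solution stays there,
$$V(t)\le V(t_0)+C|\delta(t_0)|/\ell.$$
If the right side is smaller than the minimum above, a solution starting in $|e-e^*|<\epsilon$ never leaves that set. This is uniform stability. Nearby solutions with $\delta=0$ and $e\ne e^*$ keep a constant positive value of $V$, so the motion is not attractive.

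(ii) Take $\delta=0$ and look for solutions of (14) of the form $n=\cos\psi\,n^*+\sin\psi\,v/\nu$. Let $b=-\sin\psi\,n^*+\cos\psi\,v/\nu$. By (9),
$$\dot n=(\dot\psi+\kappa^*\nu)\,b+\cos\psi\,n^*\times v,$$
while (14) requires $\dot n=\kappa\nu\cos\psi\,b+\cos\psi\,n^*\times v$. Every solution of the autonomous system

$$\dot\psi=\nu(\kappa\cos\psi-\kappa^*),\qquad \dot\kappa=-\nu H(\kappa)\sin\psi \tag{17}$$

therefore gives a solution of (6). The equilibrium $(0,\kappa^*)$ is the nominal motion.

If $H(\kappa^*)<0$, this equilibrium is a saddle with eigenvalues $\pm\nu\sqrt{-H(\kappa^*)}$. If $H(\kappa^*)=0$, the line $\kappa=\kappa^*$ is invariant, and on it $\dot\psi=-\nu\kappa^*(1-\cos\psi)$. An arbitrarily small negative $\psi$ then reaches $-\pi$. In both cases the motion is unstable.

(iii) As $\kappa\to0$, we have $H=O(\kappa)$ and $E\ge1$, so $F\to\infty$. As $\kappa\to\infty$, we have $H\sim\kappa^2$, so $E\to0$. For $\kappa>\kappa^*$ we also have $0<F'\le-E'$, so $F$ increases to a limit $F_\infty\in(0,1]$. Setting $V=F_\infty$ at $e=-1$ gives the continuous extension.

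When $\delta=0$, the constant $e=1$ is a solution, so no other solution reaches it. Along any other solution, $V$ is continuous, is locally constant while $e\ne-1$, and equals $F_\infty$ when $e=-1$. It is therefore constant. ∎

**Corollary 1.** *Consider the controller (5), (13) of [1], with any real $u$. Nominal motions of half angle $\theta^*\in(0,\pi)$ are stable along every reference that admits them if and only if*

$$\tan(\theta^*/2)+u\cos\theta^*>0, \tag{18}$$

*and they are then neutrally stable. Condition (18) holds for all $\theta^*\in(0,\pi)$ if and only if*
$$0\le u<u_{\rm c}=\left(\frac{1+\sqrt5}{2}\right)^{5/2}\approx3.33.$$

*Proof.* Here $1-a=\sin\theta\,(\kappa+u\cos\theta)$, so Theorem 1 gives (18). If $u<0$, the condition fails for small $\theta^*$. If $u\ge0$, it holds for $\kappa\le1$, and for $\kappa>1$ it reads
$$u<\frac{\kappa(\kappa^2+1)}{\kappa^2-1}.$$
The right side tends to infinity at both ends of $(1,\infty)$. Its only critical point satisfies $\kappa^4-4\kappa^2-1=0$, so $\kappa^2=2+\sqrt5$. The value there is $u_{\rm c}$. ∎

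The corollary also bears on the question in [1] about trading convergence rate against control cost through $u$. The decay of $\delta$ does not involve $u$. Wherever (18) holds, small attitude perturbations with $\delta=0$ do not decay at all. Convergence of the attitude requires a different term, which we construct next.

## IV. Attitude Control Design

### A. Reciprocal Parameterization of General Trajectories

In this subsection the reference need not admit a constant difference. For $r\ne0$, define
$$y=\frac{r}{|r|^2},\qquad R=I-\frac{2rr^{\rm T}}{|r|^2}.$$
The quaternion $y$ is the conjugate of $r^{-1}$. By (3), the reflection $R$ exchanges $p$ and $q$, and $\langle y,p\rangle=-\frac12$. Conversely, every $y$ in this hyperplane comes from the unit quaternion $q=p+y/|y|^2$.

Suppose that, for some scalar $g$,

$$\dot r=-\sigma\,(q+gR\dot p)+q\otimes\delta. \tag{19}$$

The projection law is the case $g=0$. Since $\dot y=R\dot r/|r|^2$ and $\sigma/|r|^2=\langle y,\dot p\rangle$, we obtain

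$$\dot y=-\langle y,\dot p\rangle\,(p+g\dot p)+\eta,\qquad \eta=|y|^2R(q\otimes\delta). \tag{20}$$

Here $\eta\perp p$ and $|\eta|=|y|^2|\delta|$.

Let $y_1=r_1/|r_1|^2$ lie in the same hyperplane and solve (20) with the same $g(t)$ and with $\eta=0$. Put $x=y-y_1$. Expanding the square of $x$ gives

$$|x|=\frac{|r-r_1|}{|r|\,|r_1|}. \tag{21}$$

Since $x\perp p$, we also have

$$\dot x=-\langle x,\dot p\rangle(p+g\dot p)+\eta,\qquad \frac12\frac{d}{dt}|x|^2=-g\langle x,\dot p\rangle^2+\langle x,\eta\rangle. \tag{22}$$

**Theorem 2.** *Use the projection law in (6), with any reference satisfying the assumptions of Section II.*

*(i) Solutions with $\delta=0$ and $r(0)\ne0$ obey the linear equation $\dot y=-\langle y,\dot p\rangle p$. For any two of them, $|q_1-q_2|/(|r_1||r_2|)$ is constant.*

*(ii) Each such solution is Lyapunov stable against perturbations of both the attitude and the angular velocity.*

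*(iii) If the reference admits $r^*$, and if $\delta=0$ and $\epsilon=|r(0)-r^*|<|r^*|/2$, then for all $t\ge0$,*

$$|r(t)-r^*|\le\frac{\epsilon\,|r^*|}{|r^*|-2\epsilon}. \tag{23}$$

*Proof.* (i) When $\delta=0$, the constant $r=0$ is a solution, so the others never reach it. The claims are then (20)–(22) with $g=0$ and $\eta=0$.

(ii) Let $y_1$ be the unperturbed solution. From $\frac{d}{dt}|y_1|^2=\langle y_1,\dot p\rangle$ we get $|y_1(t)|\le|y_1(0)|+\bar vt/2$. As long as $|x|\le1$, equation (22) gives
$$|x(t)|\le|x(0)|+|\delta(0)|\int_0^\infty\big(1+|y_1(0)|+\bar vs/2\big)^2\exp(-\ell s)\,ds.$$
The integral is finite. For small initial perturbations the right side is below $1$, so the bound holds for all time. Finally, $|q-q_1|\le4|x|$ by (21).

(iii) By (i), the ratio $\Lambda=|r-r^*|/|r|$ is constant, and $\Lambda\le\epsilon/(|r^*|-\epsilon)<1$. Rearranging $|r-r^*|\le\Lambda(|r^*|+|r-r^*|)$ gives (23). ∎

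The motion $r=0$ has to be excluded from (ii). Indeed, for a constant $v\ne0$ and $n=-v/|v|$, equation (14) gives $\dot n=0$ and $\dot\theta=(1-\cos\theta)|v|$, so arbitrarily small errors grow to $\theta=\pi$.

### B. Feedback with Damping

Equation (22) shows that a positive $g$ dissipates the distance to the nominal motion. The matrix $R$ is discontinuous at $r=0$, but $|r|^2R$ is a polynomial in $r$. We therefore choose
$$g=\tfrac12\gamma|r|^2=\gamma(1-e_0),\qquad \gamma>0.$$
Then $gR\dot p=\gamma[(1-e_0)\dot p-\sigma r]$. Using (8) and $q^{-1}\otimes r=(1-e_0,e_{\rm v})$, we find that (19) is the closed loop (6) for the target velocity

$$f_{\rm D}=f_{\rm P}-\gamma\,\sigma\,\big[(1-e_0)f_{\rm P}-\sigma e_{\rm v}\big]. \tag{24}$$

The resulting input (5) is a polynomial in $(e,w,v,\dot v)$. It uses the same signals as the controller of [1], and it does not use $r^*$.

Let $S\subset\mathbb R^4$ be the span of the vectors $\dot p(t)$, $t\ge0$. If the reference admits $r^*$, then $S\perp r^*$, so $\dim S\le3$. We call the reference *persistently exciting* if there are $T,\beta>0$ such that

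$$\int_t^{t+T}\langle b,\dot p(s)\rangle^2\,ds\ge\beta|b|^2\qquad\text{for all } t\ge0,\ b\in S. \tag{25}$$

Every periodic reference has this property. Over one period, the integral is a fixed quadratic form whose kernel is $S^\perp$.

**Theorem 3.** *Use (24) in (6) with any $\gamma>0$, and let the reference admit $r^*$, where $0<|r^*|<2$.*

*(i) The nominal motion is uniformly stable. From every initial state in $S^3\times\mathbb R^3$, we have $\dot r\to0$.*

*(ii) For each value of $\delta(0)$, exactly one initial attitude gives $r\to0$. For that attitude the convergence is exponential.*

*(iii) If (25) holds, then along every solution $r$ converges exponentially to a constant. The rate and the prefactor may depend on the solution. If moreover $\dim S=3$, the limit is $r^*$ for all solutions other than those in (ii).*

*(iv) The nominal motion is locally uniformly exponentially stable if and only if (25) holds and $\dim S=3$.*

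The proof is given in the appendix. Convergence from every state under smooth feedback is consistent with the obstruction in [4], because the limit is not the same for all states. The exceptional solutions converge to $r=0$, which is itself a constant difference.

## V. Validation using Closed-Form Solutions

Circular references allow the results to be checked by hand. Put $\tau=\dot p/\nu$ and $N=p\otimes n^*$. Equations (9) and (14) give $\dot\tau=-\nu p-\kappa^*\nu N$ and $\dot N=\kappa^*\nu\tau$. Let $x=y-y^*$, with components $x_1=\langle x,\tau\rangle$ and $x_2=\langle x,N\rangle$. For $\delta=0$, equation (22) becomes

$$\dot x_1=-g\nu^2x_1-\kappa^*\nu x_2,\qquad \dot x_2=\kappa^*\nu x_1, \tag{26}$$

and the remaining component of $x$ is constant.

For the projection law, $g=0$ and (26) is a rotation with frequency $\kappa^*\nu$. This agrees with the linearization of (17), since $H=\kappa^2$ for that law. One test case in [1] has $e_0^*=\cos0.6\pi<0$, on the unstable side of the frozen-time threshold. There $|r^*|\approx1.618$, and by (23) an initial deviation of $0.1$ never exceeds $0.115$.

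For the weighted law (13), we have $H=\kappa(\kappa+u\cos\theta)$. Taking $u=4$ and $e_0^*=-3/5$ gives $H=-4/5$. Taking $u=-1$ and $e_0^*=3/5$ gives $H=-1/20$. Instability can thus occur on either side of $e_0^*=0$, whereas $e_0^*=0$ itself is stable for every $u$.

For the damped law, the linearization of (26) has characteristic polynomial
$$\lambda^2+\gamma(1-\cos\theta^*)\nu^2\lambda+(\kappa^*\nu)^2.$$
These two modes decay fastest at critical damping, $\gamma=2/(\nu\sin\theta^*)$, where both roots equal $-\kappa^*\nu$. The third mode does not decay. This agrees with Theorem 3(iv), since a circle has $\dim S=2$.

## VI. Conclusion

For the isotropic laws (12), a nonzero constant difference is stable along every reference that admits it exactly when $a(\theta^*)<1$. The controller of [1] thus has no critical error angle for $0\le u<u_{\rm c}$, and its stability in that range is neutral. One polynomial damping term gives $\dot r\to0$ from every initial state along such references, and exponential convergence of $r$ under persistent excitation. We have not treated disturbances, uncertain inertia, or the damped law along references that admit no nonzero constant difference.

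## Appendix: Convergence of the Damped Controller

We prove Theorem 3. The constant $y^*=r^*/|r^*|^2$ is orthogonal to $\dot p$, so it solves (20) with $\eta=0$ for any $g$. Hence (21) and (22) apply to $x=y-y^*$ whenever $r\ne0$. Since $0\le g\le2\gamma$, we have
$$|p+g\dot p|\le M:=\sqrt{1+4\gamma^2\bar v^2},\qquad |\dot r|\le M|\sigma|+|\delta|.$$

### A. A Bounded Lyapunov Function

When $\delta\ne0$, a solution may pass through $r=0$, where $x$ is undefined. To cover this case, let $W\in[0,\pi/2]$ be the polar angle of the nonzero planar vector $(|r||r^*|,\ |r-r^*|)$. Then $W=\arctan|x|$ for $r\ne0$, and $W=\pi/2$ at $r=0$. Along any solution, $W$ is locally Lipschitz in time.

Let $K=1+|y^*|^2$. The Cauchy–Schwarz inequality gives $|y|^2\le(|x|+|y^*|)^2\le K(1+|x|^2)$. When $0<W<\pi/2$, equation (22) therefore yields
$$\dot W\le\frac{|y|^2|\delta|}{1+|x|^2}\le K|\delta|.$$
When $W$ equals $0$ or $\pi/2$, it is at an extreme value, so its derivative vanishes wherever it exists. Integrating, we get

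$$W(t)\le W(s)+K|\delta(s)|/\ell\qquad(t\ge s). \tag{27}$$

This proves uniform stability. Since $\delta\to0$, it also gives $\limsup W\le\liminf W$. Thus $W$ has a limit $W_\infty$ along every solution.

### B. Solutions with $W_\infty=\pi/2$

These are exactly the solutions with $r\to0$. We have $|r-r^*|\le2$, and $\arctan z\ge z/2$ on $[0,2]$. It follows that $\pi/2-W\ge|r||r^*|/4$. Letting $t\to\infty$ in (27), we obtain

$$|r(s)|\le\frac{4K}{\ell\,|r^*|}\,|\delta(s)|. \tag{28}$$

Hence $r$ and $\dot r$ tend to zero exponentially.

Fix $\delta(0)$, which determines $\delta(t)$ for all $t$. For each positive integer $j$, solve the attitude equation backward from $q(j)=p(j)$. This solution has $W(j)=\pi/2$, so (27) gives (28) on $[0,j]$. By compactness of $S^3$, a subsequence of the initial attitudes converges. The solution starting at the limit satisfies (28) for all $s$, by continuous dependence. This proves existence in (ii).

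For uniqueness, let $q_1$ and $q_2$ be two such solutions with the same $\delta$, and put $\Delta=q_1-q_2$. Write (19) as
$$\dot r=-\sigma q-G(t,r)+q\otimes\delta,\qquad G=\gamma\sigma\left(\tfrac12|r|^2\dot p-\sigma r\right).$$
Since $\sigma=\langle r,\dot p\rangle$, the term $G$ is a homogeneous cubic in $r$ with bounded coefficients. We also have $\langle\Delta,q_1\rangle=-\langle\Delta,q_2\rangle=|\Delta|^2/2$ and $\langle\Delta,\Delta\otimes\delta\rangle=0$. Thus, for some constant $C$,
$$\frac{d}{dt}|\Delta|^2=-(\sigma_1+\sigma_2)|\Delta|^2-2\langle\Delta,G(t,r_1)-G(t,r_2)\rangle\ge-C(|r_1|+|r_2|)\,|\Delta|^2.$$
The coefficient on the right is integrable by (28). Therefore $\Delta$ can tend to zero only if $\Delta(0)=0$. This completes (ii).

### C. Solutions with $W_\infty<\pi/2$

After some time, $r$ stays away from zero. From then on $y$ is bounded, $g\ge g_1$ for some $g_1>0$, and $\eta$ decays exponentially.

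Integrating (22) shows that $\langle x,\dot p\rangle$ is square integrable. Its derivative is bounded because $x$, $\dot x$, $\dot p$ and $\ddot p$ are bounded. By Barbalat's lemma, it tends to zero. Hence $\sigma=|r|^2\langle x,\dot p\rangle\to0$ and $\dot r\to0$, which completes (i).

Now assume (25). The component $c$ of $p$ orthogonal to $S$ is constant. It is nonzero, because $\langle c,r^*\rangle=\langle p,r^*\rangle\ne0$. Let $U=S\oplus\mathbb Rc$, which contains $p(t)$ and $\dot p(t)$ for all $t$.

Suppose $\xi\in U$ and $\xi\perp p(t)$. Write $\xi=\xi_S+\alpha c/|c|$ with $\xi_S\in S$. Orthogonality gives $|\alpha||c|\le|\xi_S|\sqrt{1-|c|^2}$, and therefore

$$|\xi_S|\ge|c|\,|\xi|. \tag{29}$$

Regard $g(t)$ as a given function along the solution, and consider the linear equation
$$\dot\xi=-h\,(p+g\dot p),\qquad h=\langle\xi,\dot p\rangle.$$
It preserves the conditions $\xi\in U$ and $\xi\perp p$, and under them $\frac{d}{dt}|\xi|^2=-2gh^2$. Let $\|\cdot\|$ denote the $L^2$ norm on $[t,t+T]$. On this interval, $|\xi(s)-\xi(t)|\le M\sqrt T\,\|h\|$. Combining this with (25) and (29), we find
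$$\sqrt\beta\,|c|\,|\xi(t)|\le\|\langle\xi(t),\dot p(\cdot)\rangle\|\le(1+M\bar vT)\,\|h\|.$$
Consequently,

$$|\xi(t+T)|^2\le\left(1-\frac{2g_1\beta|c|^2}{(1+M\bar vT)^2}\right)|\xi(t)|^2. \tag{30}$$

The component of $x$ in $U$ solves this linear equation, forced by the component of $\eta$ in $U$. Both components are orthogonal to $p$. By (30) and variation of constants, this component of $x$ decays exponentially.

The component of $x$ in $U^\perp$ has a derivative bounded by $|\eta|$, so it converges exponentially. Thus $y$ converges exponentially, and so does $r=y/|y|^2$, because $|y|\ge\frac12$. If $\dim S=3$, then $U=\mathbb R^4$ and $r\to r^*$. Together with part B, this proves (iii).

### D. Uniform Exponential Stability

Suppose that (25) holds and $\dim S=3$. By (27), solutions that start close enough to the nominal motion satisfy $|r|\ge|r^*|/2$ at all later times. For all of them we may take $g_1=\gamma|r^*|^2/8$, and $|\eta|\le4|\delta|/|r^*|^2$. The estimates in part C then have uniform constants. Since $|x|$ is comparable to $|q-q^*|$ in this region, the nominal motion is locally uniformly exponentially stable.

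Conversely, assume this stability. Then there are $T,\epsilon>0$ with the following property: for any $t_0$, a solution with $\delta=0$ and $|x(t_0)|=\epsilon$ has $|x(t_0+T)|\le\epsilon/2$.

Take a unit vector $b\perp r^*$. Choose $\alpha$ so that $b+\alpha r^*\perp p(t_0)$. Start the solution at $x_0=k(b+\alpha r^*)$, where $k\in(0,\epsilon]$ makes $|x_0|=\epsilon$. Since $\langle x_0,\dot p\rangle=k\langle b,\dot p\rangle$, equation (22) gives
$$|\dot x|\le M\bar v\,|x-x_0|+M\epsilon\,|\langle b,\dot p\rangle|.$$
By Gronwall's inequality,
$$\frac\epsilon2\le|x(t_0+T)-x_0|\le M\epsilon\,\exp(M\bar vT)\int_{t_0}^{t_0+T}|\langle b,\dot p\rangle|\,ds.$$
The Cauchy–Schwarz inequality now gives the bound in (25) for every $b\perp r^*$, with $\beta=\exp(-2M\bar vT)/(4M^2T)$. In particular, $S$ is the whole orthogonal complement of $r^*$, so $\dim S=3$. This proves (iv). ∎
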